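# Farkas-type results for composed functions with a nonconvex outer function

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Farkas theorem for composed convex functions shows that an inequality $f(F_1(x),\dots,F_k(x))\ge0$, valid on a convex set, survives when each convex function $F_j$ is replaced by a suitable affine minorant. We determine all increasing outer functions $f$ for which this is always true: the set $\{f<0\}$ must be a union of open convex sets depending on pairwise disjoint groups of variables. Inner functions of one real variable already force this structure. We also give an exact criterion for prescribed numbers of minorants to suffice in all dimensions. For max-min outer functions and fixed dimension $n$, we show that $O(k^{n-1})$ minorants per inner function suffice, and that this order is optimal.

## 1 Introduction

A Farkas-type result provides a finite certificate for an implication between inequalities. Boţ and Wanka [5] derived such results from conjugate duality, and Boţ, Hodrea and Wanka [4] extended the method to the implication

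$$x\in X,\quad G(x)\leqq0\quad\Longrightarrow\quad f(F(x))\ge0, \tag{1}$$

where $X$, $F$ and $G$ are convex and $f$ is convex and increasing. Their certificate can be read as a choice of one point in each set $\operatorname{epi}(F_j^*)$. In other words, it selects one affine minorant of each $F_j$, in such a way that (1) remains true for the minorants.

This reading involves neither the conjugate of $f$ nor its convexity. Whenever $f$ is increasing, minorants satisfying (1) prove that $F$ satisfies (1). We therefore ask: *for which increasing outer functions does such a certificate always exist, and how many minorants are needed for the others?*

The cases $f(y)=y_1+y_2$ and $f(y)=\max_jy_j$ are forms of the Hahn–Banach sandwich theorem (see [12]) and of the Fan–Glicksberg–Hoffman theorem [9]. Later work on Farkas-type results and compositions treats weaker qualification conditions and general ordering cones [6], [7], quasiconvex compositions [1], and compositions without cone-convexity [13]. We know of no earlier description of all the outer functions that admit these certificates. Our main result gives one, assuming nothing about $f$ except monotonicity. Its sufficiency part is a routine separation argument, and the contribution is the converse.

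Our criterion for several minorants uses the maximal convex subsets of $\{f\ge0\}$. The idea of measuring certificates by the facets of such sets comes from integer programming [2], [3].

For max-min functions, the problem amounts to enlarging convex sets to polyhedra without creating new intersections. Edelsbrunner, Robison and Shen [8] studied this for pairwise disjoint sets in the plane. For arbitrary sets in $\mathbb R^n$, one can separate every subfamily of at most $n+1$ sets with empty intersection, as in [10]. This gives $O(k^n)$ half-spaces per set, which we reduce to the optimal order $k^{n-1}$.

Section 2 collects the tools, and Section 3 introduces a dual problem whose variables are affine minorants. Section 4 contains the characterizations. Section 5 treats particular classes of outer functions.

## 2 Notations and preliminaries

We write $\leqq$ for the componentwise order, $\mathbf 1$ for the all-ones vector and $e_j$ for the $j$-th unit vector. For $S\subseteq\{1,\dots,k\}$, the complement is $S^c$, and $y_S$ and $U_S$ are the projections of a vector $y$ and a set $U$ on $\mathbb R^S$. The symbols $\delta_X$ and $\sigma_X$ denote the indicator and support functions of $X$, and $H^*$ denotes the conjugate of $H$. We put $H_X^*=(H+\delta_X)^*$. The optimal value of a problem $(P)$ is $v(P)$.

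A vector function is called convex, affine or polyhedral if its components are. Here a polyhedral function is a maximum of finitely many affine functions.

**Definition 2.1** A set $U\subseteq\mathbb R^k$ is *upper* if $U+\mathbb R^k_+\subseteq U$, and *lower* if its complement is upper. A function $f:\mathbb R^k\to\overline{\mathbb R}$ is *increasing* if $y\leqq y'$ implies $f(y)\le f(y')$.

**Definition 2.2** A set $V\subseteq\mathbb R^k$ is *block convex* if there are pairwise disjoint nonempty sets $S_1,\dots,S_r\subseteq\{1,\dots,k\}$, $r\ge0$, and nonempty open convex lower sets $V_b\subseteq\mathbb R^{S_b}$ such that

$$V=\bigcup_{b=1}^r\{y\in\mathbb R^k:\ y_{S_b}\in V_b\}.$$

Throughout, $X\subseteq\mathbb R^n$ is convex, the functions $F:\mathbb R^n\to\mathbb R^k$ and $G:\mathbb R^n\to\mathbb R^m$ are convex, and the set

$$Y=\{x\in X:\ G(x)\leqq0\}$$

is nonempty. We call $(n,X,F,G)$ the *data*. Every nonempty convex set can occur as $Y$.

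**Theorem 2.1** ([11, Theorem 16.4]) If $H_1,\dots,H_l$ are proper convex functions on $\mathbb R^n$ and $\bigcap_i\operatorname{ri}(\operatorname{dom}H_i)\ne\emptyset$, then

$$\Big(\sum_iH_i\Big)^*(p)=\min\Big\{\sum_iH_i^*(p_i):\ \sum_ip_i=p\Big\}.$$

**Corollary 2.2** Let $\beta\geqq0$ and $\gamma\in\mathbb R$. If $\beta^TF\ge\gamma$ on $Y$, then there is an affine function $A$ with $A\leqq F$ on $\mathbb R^n$ and $\beta^TA\ge\gamma$ on $Y$.

**Proof.** Let $J=\{j:\beta_j>0\}$. Since $(\beta^TF+\delta_Y)^*(0)\le-\gamma$, Theorem 2.1 yields vectors $p_j$ with

$$\sum_{j\in J}\beta_jF_j^*(p_j)+\sigma_Y\Big(-\sum_{j\in J}\beta_jp_j\Big)\le-\gamma.$$

Take $A_j(x)=p_j^Tx-F_j^*(p_j)$ for $j\in J$, and any affine minorant of $F_j$ otherwise. $\square$

When multipliers for the constraints are wanted, we use the condition

$$(CQ)\qquad \exists x'\in\operatorname{ri}X:\quad G_i(x')\le0\ \text{ if }G_i\text{ is affine},\qquad G_i(x')<0\ \text{ otherwise}.$$

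**Theorem 2.3** ([4, Theorem 5.3]) Assume $(CQ)$. A convex function $H:\mathbb R^n\to\mathbb R$ is nonnegative on $Y$ if and only if there are $p\in\mathbb R^n$ and $\alpha\geqq0$ with

$$H^*(p)+(\alpha^TG)_X^*(-p)\le0.$$

By the Fenchel–Young inequality, this relation implies $H+\alpha^TG\ge0$ on $X$.

## 3 Duality for the composed programming problem

From now on $f:\mathbb R^k\to\overline{\mathbb R}$ is an arbitrary increasing function. To the problem

$$(P)\qquad\inf_{x\in Y}f(F(x))$$

we attach the dual

$$(D)\qquad\sup_{\substack{p_j\in\operatorname{dom}F_j^*\\ j=1,\dots,k}}\ \inf_{x\in Y}f\big(p_1^Tx-F_1^*(p_1),\dots,p_k^Tx-F_k^*(p_k)\big).$$

The function $p_j^Tx-F_j^*(p_j)$ is the largest affine minorant of $F_j$ with slope $p_j$. Thus $(D)$ seeks the best lower bound obtainable by replacing $F$ with an affine minorant. In particular, weak duality $v(D)\le v(P)$ always holds.

**Theorem 3.1** Let $c\in\mathbb R$. If $\{f<c\}$ is block convex and $v(P)\ge c$, then $(D)$ has a feasible point with objective value at least $c$.

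**Proof.** Let $S_b$ and $V_b$ be as in Definition 2.2. The convex set $F_{S_b}(Y)+\mathbb R_+^{S_b}$ does not meet the open convex set $V_b$. Hence there is $\beta\ne0$ such that

$$\beta^Tw<\sigma_{V_b}(\beta)\le\beta^TF_{S_b}(x)\qquad(w\in V_b,\ x\in Y). \tag{2}$$

As $V_b$ is lower, $\beta\geqq0$. Corollary 2.2 gives an affine $A_{S_b}\leqq F_{S_b}$ with $\beta^TA_{S_b}\ge\sigma_{V_b}(\beta)$ on $Y$, so $A_{S_b}(Y)$ misses $V_b$.

The blocks are disjoint, so these choices are compatible. Complete them by arbitrary affine minorants of the remaining $F_j$. Then $f(A(x))\ge c$ on $Y$. $\square$

## 4 Farkas-type results via affine minorants

To prove the converse of Theorem 3.1, we study upper sets $U\subseteq\mathbb R^k$ with the following property.

$(H)$ For every polyhedral $F:\mathbb R\to\mathbb R^k$ with $F(\mathbb R)\subseteq U$, there is an affine $A\leqq F$ with $A(\mathbb R)\subseteq U$.

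Suppose that $\emptyset\ne U\ne\mathbb R^k$. Call $S$ *critical* if it is inclusion-minimal among the index sets with $U_S\ne\mathbb R^S$. Critical sets exist and are nonempty. By minimality,

$$\text{for all }j\in S\text{ and }v\in\mathbb R^S\text{ there is }y^*\in U\text{ with }y_l^*=v_l\text{ for all }l\in S\setminus\{j\}. \tag{3}$$

**Lemma 4.1** Let $U$ be a closed upper set with property $(H)$, let $\emptyset\ne U\ne\mathbb R^k$, and let $S$ be critical. Then $U=U_S\times U_{S^c}$.

**Proof.** Let $w'\in U_S$ and $z\in U_{S^c}$. There is $w$ with $(w,z)\in U$, and we may assume $w\geqq w'$. We lower the coordinates of $w$ to those of $w'$ one at a time. All intermediate vectors lie in $U_S$. It is therefore enough to prove $(w',z)\in U$ when $w$ and $w'$ differ only in one coordinate $j$.

Choose $z^*$ with $(w',z^*)\in U$. The complement of $U_S$ is a nonempty lower set, so it contains some $v\leqq w'$. Let $y^*$ be given by (3) for this $v$ and $j$. For $\delta>0$ and $M>0$ define the polyhedral function $F$ by

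$$F_l(x)=\begin{cases}\max\{w_l'-(x-2\delta)(w_l'-v_l),\ v_l\},&l\in S\setminus\{j\},\\[2pt] w_j'+M|x-\delta|,&l=j,\\[2pt] z_l+M\max\{x,0\},&l\in S^c.\end{cases}$$

For fixed $\delta$ and sufficiently large $M$ we have

$$F(x)\geqq\begin{cases}(w,z),&x\le\delta/2,\\ (w',z^*),&\delta/2\le x\le2\delta,\\ y^*,&x\ge2\delta.\end{cases}$$

Thus $F(\mathbb R)\subseteq U$, and $(H)$ provides an affine $A\leqq F$ with values in $U$.

At $x_1=1+2\delta$ we have $A_l(x_1)\le v_l$ for all $l\in S\setminus\{j\}$. Since $A_S(x_1)\in U_S$ and $v\notin U_S$, it follows that $A_j(x_1)>v_j$. On the other hand, $A_j(\delta)\le w_j'$. As $A_j$ is affine,

$$A_j(0)=\frac{(1+2\delta)A_j(\delta)-\delta A_j(x_1)}{1+\delta}\le w_j'+\frac{\delta}{1+\delta}(w_j'-v_j).$$

Together with $A_l(0)\le F_l(0)$ for $l\ne j$, this gives

$$A(0)\leqq\big(w'+2\delta(w'-v),\ z\big).$$

The right-hand side therefore belongs to $U$. Letting $\delta\downarrow0$ and using closedness, we obtain $(w',z)\in U$. $\square$

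**Lemma 4.2** The complement of a closed upper set with property $(H)$ is block convex.

**Proof.** We use induction on $k$. The cases $U=\emptyset$ and $U=\mathbb R^k$ are trivial, so let $S$ be critical. By Lemma 4.1, $U=U_S\times U_{S^c}$. Both factors are closed upper sets. They also have property $(H)$, because a function with values in one factor can be completed by a constant from the other. The induction hypothesis applies to $U_{S^c}$ if $S^c\ne\emptyset$. It remains to show that the open lower set $W=\mathbb R^S\setminus U_S$ is convex.

Suppose that $a,b\in W$, $0<\lambda<1$ and $c=(1-\lambda)a+\lambda b\in U_S$. Choose $\eta>0$ with $a+\eta\mathbf 1,\ b+\eta\mathbf 1\in W$. Fix $j\in S$, let $v$ be the componentwise minimum of $a$ and $b$, and take $y^*$ from (3). With the maximum taken componentwise, put

$$F(x)=\max\{(1-x)a+xb,\ v\}+\eta\mathbf 1+M|x-\lambda|\,e_j.$$

We have $F(x)\geqq c$ on a neighborhood of $\lambda$ that does not depend on $M\ge0$. Outside this neighborhood, $F(x)\geqq y_S^*$ once $M$ is large. Hence $F(\mathbb R)\subseteq U_S$, and there is an affine $A\leqq F$ with values in $U_S$.

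For $l\ne j$ we have $A_l(0)\le a_l+\eta$. Since $a+\eta\mathbf 1\notin U_S$, this forces $A_j(0)>a_j+\eta$. Likewise $A_j(1)>b_j+\eta$. Consequently $A_j(\lambda)>c_j+\eta=F_j(\lambda)$, a contradiction. $\square$

We can now state the main result. In the rest of the paper,

$$U=\{f\ge0\},\qquad V=\{f<0\}.$$

**Theorem 4.3** For an increasing function $f:\mathbb R^k\to\overline{\mathbb R}$ the following assertions are equivalent:

(i) for all data satisfying (1), there is an affine $A\leqq F$ with $f(A(x))\ge0$ on $Y$;

(ii) the same holds for all data with $n=1$ and $Y=\mathbb R$;

(iii) $V$ is block convex.

**Proof.** "(iii) $\Rightarrow$ (i)" is Theorem 3.1, and "(i) $\Rightarrow$ (ii)" is immediate.

"(ii) $\Rightarrow$ (iii)" The set $U$ is upper and has property $(H)$. By Lemma 4.2, we need only show that it is closed. Let $y\in\operatorname{cl}U$. The function $F(x)=y+\exp(x)\mathbf 1$ takes its values in $U$, so it has an affine minorant $A$ with values in $U$. Each $A_j$ either has positive slope or is a constant not exceeding $y_j$. Thus $A(x)\leqq y$ for sufficiently negative $x$, and $y\in U$. $\square$

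For upper semicontinuous outer functions, the failure of block convexity produces an actual duality gap.

**Corollary 4.4** Let $f:\mathbb R^k\to\mathbb R$ be increasing and upper semicontinuous. The following assertions are equivalent:

(i) for all data, $v(P)=v(D)$ and $(D)$ has an optimal solution;

(ii) $v(P)=v(D)$ whenever $n=1$, $Y=\mathbb R$ and $F$ is polyhedral;

(iii) $\{f<c\}$ is block convex for every $c\in\mathbb R$.

**Proof.** "(iii) $\Rightarrow$ (i)" follows from Theorem 3.1 with $c=v(P)$, or from weak duality if $v(P)=-\infty$. Clearly (i) implies (ii).

"(ii) $\Rightarrow$ (iii)" For polyhedral $F$, each $F_j^*$ is continuous on its compact domain. The dual objective is an infimum of upper semicontinuous functions, so it attains its maximum. Hence each closed upper set $\{f\ge c\}$ has property $(H)$, and Lemma 4.2 applies. $\square$

The next statement returns to the conjugate form used in [4]. It also shows that convexity of $V$ becomes necessary if the constraints must be linearized as well.

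**Corollary 4.5** (a) Let $V$ be block convex and assume $(CQ)$. Then (1) holds if and only if, for each block $b$, there are $p\in\mathbb R^n$, $\alpha\geqq0$ and $\beta\in\mathbb R_+^{S_b}\setminus\{0\}$ with

$$\sigma_{V_b}(\beta)+(\beta^TF_{S_b})^*(p)+(\alpha^TG)_X^*(-p)\le0.$$

(b) The set $V$ is open and convex if and only if, for all data satisfying $(CQ)$ and (1), there are affine $A\leqq F$ and $B\leqq G$ such that

$$x\in X,\quad B(x)\leqq0\quad\Longrightarrow\quad f(A(x))\ge0.$$

**Proof.** (a) Statement (1) is equivalent to the solvability of (2) for every block. Apply Theorem 2.3 to $H=\beta^TF_{S_b}-\sigma_{V_b}(\beta)$.

(b) "$\Rightarrow$" We may assume $V\ne\emptyset$. By (a) with a single block, $\beta^TF+\alpha^TG\ge\sigma_V(\beta)$ on $X$. Corollary 2.2, applied to $(F,G)$ on $X$, preserves this inequality for affine minorants $A$ and $B$. These have the required property.

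"$\Leftarrow$" Taking $G\equiv-1$ and using Theorem 4.3, we see that $V$ is block convex, and in particular open. Suppose it is not convex. Then there are at least two blocks, and each $V_b$ has a boundary point $u^b$. Note that $u^b+t\mathbf 1\in V_b$ exactly when $t<0$. Take $X=\mathbb R$, $G(x)=x^2-x$ and

$$F_{S_1}(x)=u^1+x\mathbf 1,\qquad F_{S_2}(x)=u^2+(1-x)\mathbf 1,\qquad F_{S_b}(x)=u^b\quad(b>2),$$

with all remaining components zero. Then $F(x)\in U$ exactly when $x\in[0,1]=Y$. For any affine $B\le G$, however, the set $\{B\le0\}$ is unbounded. So no $A\leqq F$ maps it into $U$. $\square$

We now allow several minorants. For positive integers $N_1,\dots,N_k$, a *certificate of type* $(N_1,\dots,N_k)$ is a function $\widehat F$ such that $\widehat F_j$ is the maximum of at most $N_j$ affine minorants of $F_j$ and $f(\widehat F(x))\ge0$ on $Y$.

**Theorem 4.6** Let $f$ be increasing and $U\ne\emptyset$. The following assertions are equivalent:

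(i) all data satisfying (1) admit a certificate of type $(N_1,\dots,N_k)$;

(ii) every maximal convex subset of $U$ is the solution set of a finite system of inequalities $\beta^Ty\ge\gamma$ in which, for each $j$, the variable $y_j$ occurs at most $N_j$ times.

**Proof.** Every maximal convex subset $C$ of $U$ is upper, since $C+\mathbb R_+^k\subseteq U$.

"(ii) $\Rightarrow$ (i)" By Zorn's lemma, the convex set $F(Y)+\mathbb R^k_+$ lies in such a set $C$. The inequalities describing $C$ have nonnegative normals. Apply Corollary 2.2 to each of them and retain the minorants $A_j$ with $\beta_j>0$. If $y_j$ occurs in no inequality, take any minorant of $F_j$. The resulting maxima map $Y$ into $C$.

"(i) $\Rightarrow$ (ii)" The exponential argument in Theorem 4.3 applies to finitely many minorants as well, so $U$ is closed. Hence every maximal convex subset $C$ is closed. We may assume $C\ne\mathbb R^k$. Then

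$$\rho(x)=\min\{t:\ x+t\mathbf 1\in C\}$$

is finite, convex and decreasing on $\mathbb R^k$. Moreover, $\rho(x+t\mathbf 1)=\rho(x)-t$ and $C=\{\rho\le0\}$.

Take $Y=\mathbb R^k$ and $F(x)=x+\rho(x)\mathbf 1\in C$, and let $\widehat F$ be a certificate. The convex set $\widehat F(\mathbb R^k)+\mathbb R_+^k$ lies in $U$. It contains $C$, because $\widehat F(x)\leqq F(x)\leqq x$ for $x\in C$. By maximality, $\widehat F$ takes its values in $C$.

Let $\rho$ be differentiable at $x$, and put $\beta=-\nabla\rho(x)$. Then $\beta\geqq0$ and $\beta^T\mathbf 1=1$. For $y\in C$ we have

$$0\ge\rho(y)\ge\rho(x)-\beta^T(y-x),$$

that is, $\beta^Ty\ge\beta^TF(x)$. Taking $y=\widehat F(x)\leqq F(x)$ shows that $\widehat F_j(x)=F_j(x)$ whenever $\beta_j>0$. For each such $j$, one of the selected minorants therefore has gradient $\nabla F_j(x)=e_j-\beta$.

It follows that only finitely many vectors $\beta$ occur, and at most $N_j$ of them have $\beta_j>0$. Each determines one tangent affine function of $\rho$. The maximum of these functions equals $\rho$ on the dense set of its differentiability points, and hence everywhere. This gives the required description of $C=\{\rho\le0\}$. $\square$

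## 5 Special cases

### 5.1 Max-min functions

Every function built from the coordinates by maxima and minima can be written as

$$f(y)=\min_{S\in\mathcal S}\ \max_{j\in S}y_j, \tag{4}$$

where $\mathcal S$ is a nonempty family of nonempty index sets, none containing another. This class includes the max-function of [4] and all order statistics. We first leave the dimension unrestricted.

**Theorem 5.1** Let $f$ be given by (4). Certificates of type $(N_1,\dots,N_k)$ exist for all data satisfying (1) if and only if $N_j\ge|\{S\in\mathcal S:j\in S\}|$ for every $j$.

**Proof.** For sufficiency, apply Theorem 3.1 to each function $\max_{j\in S}y_j$ and collect the minorants with $j\in S$.

For necessity, consider

$$C=\Big\{y:\ \sum_{j\in S}y_j\ge0\ \text{ for all }S\in\mathcal S\Big\}\subseteq U.$$

Fix $S\in\mathcal S$, and let $u$ be $0$ on $S$ and $1$ elsewhere. Only the inequality indexed by $S$ is active at $u$, so it defines a facet of $C$. By Theorem 4.6, it suffices to show that $C$ is maximal.

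Suppose that the mean $\mu$ of the coordinates of $y_S$ is negative. Put $v_S=\mu\mathbf 1-y_S$ and $v_{S^c}=0$. For small $\varepsilon>0$ we have $u+\varepsilon v\in C$, whereas all $S$-coordinates of $(u+\varepsilon v+\varepsilon y)/(1+\varepsilon)$ are negative. Hence no convex subset of $U$ contains both $C$ and $y$. $\square$

These numbers can be exponential in $k$. In fixed dimension they can be replaced by

$$h=h(n,k)=2\sum_{i=0}^{n-1}\binom ki.$$

For sets $C_1,\dots,C_k$ write $C_T=\bigcap_{i\in T}C_i$, with $C_\emptyset=\mathbb R^n$. Counting intersections by the extrema of a linear function is a classical device (see [14]). In the next proof we use both maxima and minima, which saves one power of $k$.

**Lemma 5.2** Let $K\ne\emptyset$ and $C_1,\dots,C_k$ be open convex subsets of $\mathbb R^n$. There are affine functions $g_1,\dots,g_h$ such that $P=\{g_1<0,\dots,g_h<0\}$ contains $K$ and misses every $C_T$ that $K$ misses.

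**Proof.** We first treat the case where the $C_i$ are polytopes, rather than open sets, and no $n+1$ of all their defining hyperplanes have a common point. Then every nonempty $C_T$ has an interior point, since exactly $n$ linearly independent constraints are active at any vertex.

Let $\mathcal F=\{T:K\cap C_T=\emptyset\}$. By Zorn's lemma, there is a maximal open convex set $P\supseteq K$ missing all $C_T$ with $T\in\mathcal F$. Let $\mathcal T$ consist of the minimal members $T$ of $\mathcal F$ for which $C_T$ meets $\operatorname{cl}P$. For each $T\in\mathcal T$ choose an open half-space containing $P$ and missing $C_T$. Let $Q$ be the intersection of these half-spaces.

By compactness, a sufficiently small open $\varepsilon$-neighborhood $P_\varepsilon$ of $P$ misses $C_T$ for all the other minimal members of $\mathcal F$. Maximality gives $P_\varepsilon\cap Q=P$. Thus $P$ is both open and closed in $Q$, and $P=Q$. We show that $|\mathcal T|\le h$.

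For $T\in\mathcal T$, the sets $P$ and $C_i$, $i\in T$, form a minimal family with empty intersection. By Helly's theorem, $|T|\le n$. Suppose that $|T|=n$, and choose $p_T\in\operatorname{cl}P\cap C_T$. Separate $P$ from $C_T$. Since $C_T$ has interior points, its normal cone at $p_T$ is the sum of those of the $C_i$. We obtain outer normals $a_0\ne0$ of $\operatorname{cl}P$ and $a_i$ of $C_i$ at $p_T$ with

$$a_0+\sum_{i\in T}a_i=0.$$

Any $n$ of the open sets $P$ and $\operatorname{int}C_i$, $i\in T$, have a common point $x$. Taking the inner product with $x-p_T$ shows the following: if $\sum_i\lambda_ia_i=0$ with $\lambda\geqq0$ and one term is zero, then all terms are zero.

Applied to $\lambda=\mathbf 1$, this shows that no $a_i$ vanishes. Applied to $\lambda_i=t_i-\min_lt_l$, it shows that $\sum_it_ia_i=0$ only if all $t_i$ are equal. So the $a_i$ span $\mathbb R^n$. Moreover, $p_T$ lies on the boundary of every $C_i$ with $i\in T$, and by general position on no other. Hence $p_T$ determines $T$.

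Choose $c\ne0$ such that the numbers $c^Tp_T$ are distinct. For each $T$ of size $n$, write $c=\sum_it_ia_i$. The $t_i$ are not all equal, so their minimum or their maximum is attained at an index $l\ne0$. Subtracting $t_l$ from all coefficients shows that $c$ or $-c$ is a nonnegative combination of the $a_i$ with $i\ne l$. Therefore $p_T$ maximizes or minimizes $c^Tx$ on $\operatorname{cl}P\cap C_{T\setminus\{l\}}$.

Assign $T$ to the set $T\setminus\{l\}$. This set is not in $\mathcal F$, and it receives at most two assignments, one for the maximum and one for the minimum. Assign each member of $\mathcal T$ of size less than $n$ to itself. Every set of size less than $n$ then receives at most two assignments, so $|\mathcal T|\le h$. Unused functions $g_\nu$ are set equal to $-1$.

Now let the $C_i$ be open, and discard the empty ones. Choose polytopes $C_i^t\subseteq C_i$, $t\in\mathbb N$, such that each point of $C_i$ lies in $C_i^t$ for all large $t$. Slightly increasing the right-hand sides of their inequalities puts them in general position. The first part gives functions $g_\nu^t$, whose coefficient vectors we normalize to length one. Along a subsequence, they converge to nonzero affine functions $g_\nu$.

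These limits are nonpositive on the open set $K$, and hence negative there. If $K\cap C_T=\emptyset$ and some $x\in C_T$ satisfied $g_\nu(x)<0$ for all $\nu$, then for large $t$ we would have $x\in C_T^t$ and $g_\nu^t(x)<0$ for all $\nu$. This contradicts the choice of the $g_\nu^t$. $\square$

**Theorem 5.3** (a) If $f$ is given by (4), then all data in dimension $n$ satisfying (1) admit a certificate with at most $h(n,k)$ minorants of each $F_j$.

(b) Let $k=2nq$, where $q$ is a positive integer, and let $f(y)$ be the $(k/2)$-th largest coordinate of $y$. There are data with $Y=\mathbb R^n$ satisfying (1) for which every certificate uses at least $q^{n-1}/n$ minorants of some $F_j$.

**Proof.** (a) The case where $Y$ is a point is trivial. Otherwise we may work in the affine hull of $Y$. Indeed, if an affine function $a$ satisfies $a\le F_j$ on this hull, then Corollary 2.2, applied to $F_j-a$, gives a global affine minorant of $F_j$ that dominates $a$ there. So assume $\operatorname{int}Y\ne\emptyset$.

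Put $K_j=\{F_j<0\}$. By (1), $Y\cap\bigcap_{j\in S}K_j=\emptyset$ for every $S\in\mathcal S$. Replace the nonempty sets $K_j$ successively by open polyhedra $P_j$. At each step use Lemma 5.2 with $\operatorname{int}Y$ and the current versions of the other $k-1$ sets. If $K_j=\emptyset$, put $P_j=\emptyset$. In the end, each open set $\bigcap_{j\in S}P_j$, $S\in\mathcal S$, misses $\operatorname{int}Y$, and therefore misses $Y$.

If $K_j=\emptyset$, take $\widehat F_j=0$. If $P_j=\mathbb R^n$, take any affine minorant. Otherwise, let $g$ be a nonconstant function in the description of $P_j$. Then $g(x)\ge0$ implies $F_j(x)\ge0$. Theorem 2.3 gives $\lambda\ge0$ with $\lambda g\le F_j$, and $\lambda>0$ because $K_j\ne\emptyset$. Let $\widehat F_j$ be the maximum of these functions $\lambda g$. In every case $\{\widehat F_j<0\}\subseteq P_j$, so $\widehat F$ is a certificate.

(b) Consider the $2nq$ convex functions

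$$F_{i,a}(x)=x_i+\ln a\quad(1\le i\le n,\ 1\le a\le q),$$

$$F_b(x)=\sum_{i=1}^n\exp(-x_i)-b\quad(1\le b\le nq).$$

Suppose that exactly $\mu$ of the $F_{i,a}$ are negative at $x$. Then $\mu\le\sum_i\exp(-x_i)$, so at most $nq-\mu$ of the $F_b$ are negative. Thus (1) holds on $\mathbb R^n$.

Let $\widehat F$ be a certificate. For $z\in\{1,\dots,q\}^n$ put $b=\sum_iz_i$ and $x^z=(-\ln z_1,\dots,-\ln z_n)^T$. At $x^z-\varepsilon\mathbf 1$, for small $\varepsilon>0$, the functions $F_{i,a}$ with $a\le z_i$ and $F_{b'}$ with $b'>b$ are negative. These are already $nq$ functions, so $\widehat F_b$ must be nonnegative there.

Letting $\varepsilon\downarrow0$ gives $\widehat F_b(x^z)=0=F_b(x^z)$. Hence one selected minorant of $F_b$ has gradient $\nabla F_b(x^z)=-z$. The $nq$ functions $F_b$ therefore need at least $q^n$ minorants altogether. $\square$

For $n=1$, part (a) says that two minorants per function always suffice. Comparison with Theorem 5.1 shows that the reduction to one variable in Theorem 4.3 fails as soon as two minorants are allowed.

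### 5.2 Strictly increasing and translation-equivariant functions

For two further classes, block convexity takes a more familiar form. The second class corresponds, up to sign, to the monetary risk measures on a finite probability space.

**Theorem 5.4** Let $f:\mathbb R^k\to\mathbb R$ be continuous and strictly increasing in each variable. Then $v(P)=v(D)$ for all data if and only if $f$ is quasiconvex.

**Proof.** By Corollary 4.4, it suffices to show that a block convex set $\{f<c\}$ is convex. Otherwise it has at least two blocks, and we can choose $u$ with $u_{S_b}$ on the boundary of $V_b$ for every $b$. For $j\in S_2$ and $t\ge0$, the point $u+te_j$ lies on the boundary of $\{f<c\}$. Thus $f(u+te_j)=c$ for all $t\ge0$, contrary to strict monotonicity. $\square$

**Theorem 5.5** Let $f:\mathbb R^k\to\mathbb R$ be increasing, with $f(y+t\mathbf 1)=f(y)+t$ for all $y$ and $t$. The assertions of Theorem 4.3 hold if and only if

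$$f(y)=\min_{1\le b\le r}g_b(y_{S_b})$$

for pairwise disjoint sets $S_b$ and finite increasing convex functions $g_b$. If $f$ is also symmetric, they hold if and only if $f$ is convex or differs from $\min_jy_j$ by a constant.

**Proof.** Such a minimum clearly has a block convex negative set. Conversely, let $V$ be block convex. Since $\emptyset\ne V\ne\mathbb R^k$, there is at least one block, and the functions

$$g_b(w)=\inf\{t:\ w-t\mathbf 1\in V_b\}$$

are finite, increasing and convex. Both $f(y)<t$ and $\min_bg_b(y_{S_b})<t$ are equivalent to $y-t\mathbf 1\in V$. This proves the representation.

By Lemma 4.1, two critical sets of $U$ are equal or disjoint. For symmetric $f$ their family is invariant under permutations, so it consists either of $\{1,\dots,k\}$ alone or of all singletons. In the first case $V$ is convex by the proof of Lemma 4.2, and hence so is $f$. In the second case Lemma 4.1 gives $U=[c,\infty)^k$ for some $c$, so $f(y)=\min_jy_j-c$. $\square$

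In particular, the maximum and the minimum are the only order statistics for which one minorant per function always suffices.

## 6 Conclusions

In its affine-minorant form, the Farkas theorem for composed functions holds for all convex data exactly when the negative set of the increasing outer function is block convex. If each constraint must also be replaced by one minorant, that set must be open and convex.

For other outer functions, the numbers of minorants needed in unrestricted dimension are determined by the maximal convex subsets of $\{f\ge0\}$. In fixed dimension $n$, the worst case over max-min functions has order $k^{n-1}$ per inner function. We have not determined the best constant in this estimate.
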